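\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}{\mathcal}
\newcommand{\ep}{\epsilon}
\newcommand{\bep}{b_{\epsilon}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\pt}{\tilde{p}}
\newcommand{\qt}{\tilde{q}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\weak}{\stackrel{\mathrm{D}}{\to}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\oor}{\mathrm{o}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the convergence rates for estimators of\\ quadratic density functionals under $m$-dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimators of quadratic density functionals that count $\ep$-close pairs in samples from stationary $m$-dependent sequences. K\"allberg and Seleznjev (2013) obtained their mean square rates of convergence, for complete and incomplete $U$-statistics, by classifying and enumerating covariances. We give a short, self-contained proof of all three of their theorems under the original assumptions. Each estimator is compared in mean square with one sample mean that does not depend on $\ep$, and the enumeration is replaced by an orthogonality argument. The same comparison proves the asymptotic normality that they conjectured for the incomplete estimator.
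\end{abstract}

\section{Introduction}
Let $p_X$ and $p_Y$ be the marginal densities of two stationary $m$-dependent sequences $\{X_i\}$ and $\{Y_i\}$ in $R^d$. The first $n$ terms of each sequence are observed, and the quantities to be estimated are
$$
q_{k,l}:=\int_{R^d}p_X(x)^kp_Y(x)^l\,dx,\qquad (k,l)=(2,0),\,(1,1),\,(0,2).
$$
They determine the quadratic R\'enyi entropy $-\log q_{2,0}$ and the divergence $D:=q_{2,0}-2q_{1,1}+q_{0,2}$.

For independent observations, rate-optimal estimators of $q_{2,0}$ are given by Bickel and Ritov (1988) and Gin\'e and Nickl (2008). Estimators that count $\ep$-close pairs are treated by K\"allberg and Seleznjev (2012), and by K\"allberg et al.\ (2013) for one $m$-dependent sample with a condition on the joint densities. K\"allberg and Seleznjev (2013) prove three theorems on the mean square error of such estimators. In particular, they show that the rates of the independent case hold under $m$-dependence alone if pairs that are close in time are left out. A similar deletion is used for correlation integrals (Theiler, 1986).

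The only earlier proof of these three theorems that we know is the original one. It sorts the covariances of the pair indicators into four types and takes their numbers from Lee (1990). The limit of the covariance at each lag comes from a lemma whose proof leads back through two earlier papers. The pairs that are close in time then require estimates of a mean, a variance, and a cross-covariance, and the enumeration has to be adapted to the incomplete estimator.

The proof below needs none of these computations. Once the linear part of the kernel is subtracted, each summand of the incomplete estimator is orthogonal to all but a bounded number of the others, whatever the width of the deleted band. The linear part is close to a sample mean because translation is continuous in $L_3$. One use of the triangle inequality then gives both theorems on the complete estimator.

The tools are classical. The decomposition is due to Hoeffding (1948), and Sen (1963) used it under $m$-dependence, separating near from distant pairs of indices. Our Theorem \ref{th:lin} is modelled on the mean square expansion of Gin\'e and Nickl (2008, Theorem 1) for independent real observations with a bounded density. Lemma \ref{lem:orth} integrates out an isolated first or last observation, as in Yoshihara (1976). Related arguments with residue classes appear in Hsing and Wu (2004) and Tsyawo (2026). The bias bound in Lemma \ref{lem:smooth} is known (K\"allberg and Seleznjev, 2012), and we claim no novelty for its proof. K\"allberg and Seleznjev (2013) themselves suggest Hoeffding's method for their conjecture on asymptotic normality. Our contribution is to show that it also replaces their variance calculation, with no assumption on the joint law of neighboring observations. The limit theorems of Janson (2023) and Tsyawo (2026) do not apply directly, since they concern a fixed kernel, while the second moment of our kernel can grow like $\ep^{-d}$ at distant pairs and like $\ep^{-2d}$ at near pairs.

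The following notation is used. A sequence $\{W_i\}$ is $m$-dependent if $\{W_i\}_{i\le s}$ and $\{W_i\}_{i>s+m}$ are independent for every $s$. We write $\|f\|_a$ for the norm in $L_a(R^d)$, and $\|\xi\|:=(\Ex\xi^2)^{1/2}$ for a random variable $\xi$. The letters $X$ and $Y$ without indices denote \emph{independent} vectors with densities $p_X$ and $p_Y$. Limits are taken as $n\to\infty$, with $0<\ep=\ep(n)\to0$, and $\bep=b_1\ep^d$ is the volume of a Euclidean ball of radius $\ep$. Put $\Delta_up(x):=p(x+u)-p(x)$. For $0<\alpha\le1$ and $K>0$, the class $H_2^{(\alpha)}(K)$ consists of those $p\in L_2(R^d)$ for which
$$
\|\Delta_up\|_2\le K|u|^\alpha,\qquad |u|\le1.
$$

The estimators and the results are presented in Section 2. Section 3 comments on the scope of the method, and all proofs are in Section 4.

\section{Results}
We treat $(k,l)=(2,0)$ and $(1,1)$. The case $(0,2)$ follows by interchanging the two sequences. The dependence conditions are those of K\"allberg and Seleznjev (2013).
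\begin{enumerate}
\item[$\mc A_1$] The pairs $(X_i,Y_i)$, $i\ge1$, form a strictly stationary $m$-dependent sequence.
\item[$\mc A_2$] Each of the differences $X_1-X_{1+s}$ and $X_s-Y_t$, $s,t\ge1$, has a bounded density.
\end{enumerate}

\subsection{Estimators based on complete and incomplete $U$-statistics}
Let $h(x,y):=\bep^{-1}I(|x-y|\le\ep)$, where $I$ denotes an indicator. The complete estimators are
$$
\Qt_{2,0,n}:=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}h(X_i,X_j),\qquad
\Qt_{1,1,n}:=\frac1{n^2}\sum_{1\le i,j\le n}h(X_i,Y_j).
$$
Take non-random integers $m_n=\oor(n)$ with $m_n\ge m$ for all large $n$, and let $\mc I_n:=\{(i,j):1\le i,j\le n,\ |i-j|>m_n\}$. The incomplete estimators are
$$
\Qt^*_{2,0,n}:=\frac1{|\mc I_n|}\sum_{(i,j)\in\mc I_n}h(X_i,X_j),\qquad
\Qt^*_{1,1,n}:=\frac1{|\mc I_n|}\sum_{(i,j)\in\mc I_n}h(X_i,Y_j).
$$
We consider an estimator $T_n$ together with an exponent $\nu$ in three cases:
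\begin{enumerate}
\item[(a)] $T_n=\Qt_{k,l,n}$ and $\nu=d$, where $\mc A_2$ is assumed;
\item[(b)] $T_n=\Qt_{k,l,n}$ and $\nu=2d$;
\item[(c)] $T_n=\Qt^*_{k,l,n}$ and $\nu=d$.
\end{enumerate}
Put $g_i:=p_X(X_i)$ if $(k,l)=(2,0)$, and $g_i:=\frac12(p_Y(X_i)+p_X(Y_i))$ if $(k,l)=(1,1)$. Then $\Ex g_i=q_{k,l}$. Define
$$
\sigma_{k,l}^2:=\Var(g_1)+2\sum_{s=1}^m\Cov(g_1,g_{1+s}),
$$
and let $L(n)\to\infty$ be slowly varying.

\begin{theorem}[K\"allberg and Seleznjev, 2013]\label{th:main}
Assume $\mc A_1$ and $p_X,p_Y\in L_3(R^d)$. The following statements hold in each of the cases {\rm(a)--(c)}.
\begin{itemize}
\item[(i)] If $n^2\ep^\nu\to\infty$, then $\Ex(T_n-q_{k,l})^2\to0$.
\item[(ii)] If $p_X,p_Y\in H_2^{(\alpha)}(K)$ with $\alpha\le\nu/4$, and $\ep\sim cn^{-2/(4\alpha+\nu)}$ for some $c>0$, then
$$
\Ex(T_n-q_{k,l})^2=\Or(n^{-8\alpha/(4\alpha+\nu)}).
$$
\item[(iii)] If $p_X,p_Y\in H_2^{(\alpha)}(K)$ with $\alpha>\nu/4$, and $\ep\sim L(n)n^{-1/\nu}$, then
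$$
\Ex(T_n-q_{k,l})^2=4\sigma_{k,l}^2n^{-1}+\oor(n^{-1}).
$$
\end{itemize}
\end{theorem}

\begin{remark}
Cases (a), (b), and (c) are exactly Theorems 1, 2, and 3 of that paper. In case (b), the condition in (i) is $n\ep^d\to\infty$, and (ii) gives the rate $n^{-4\alpha/(2\alpha+d)}$ for $\alpha\le d/2$ and $\ep\sim cn^{-1/(2\alpha+d)}$. In (iii), the inequalities $d/2<\alpha\le1$ force $d=1$, so that $\ep\sim L(n)n^{-1/2}$.
\end{remark}

\subsection{Approximation by a sample mean}
Let $\qt_{1,1,\ep}:=\Ex h(X,Y)$, and define $\qt_{2,0,\ep}$ in the same way with $p_Y=p_X$. We derive Theorem \ref{th:main} by comparing $T_n$ with
$$
S_n:=\frac2n\sum_{i=1}^n(g_i-q_{k,l}),
$$
which involves neither $\ep$ nor $m_n$.

\begin{theorem}\label{th:lin}
Assume $\mc A_1$ and $p_X,p_Y\in L_3(R^d)$. In each of the cases {\rm(a)--(c)},
$$
\|T_n-\qt_{k,l,\ep}-S_n\|=\Or(n^{-1}\ep^{-\nu/2})+\oor(n^{-1/2}).
$$
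\end{theorem}

\begin{corollary}\label{cor}
If the assumptions of Theorem \ref{th:main}(iii) hold and $\sigma^2_{k,l}>0$, then
$$
\sqrt n\,(T_n-q_{k,l})\weak N(0,4\sigma_{k,l}^2).
$$
\end{corollary}

\begin{remark}
Case (c) of Corollary \ref{cor} is the conjecture in Section 3 of K\"allberg and Seleznjev (2013).
\end{remark}

\section{Concluding remarks and further research}
The three cases differ only in the size of $\|h(X_i,Y_j)\|$ for the $\Or(n)$ pairs with $|i-j|\le m$. It is $\Or(\ep^{-d/2})$ in case (a) and $\Or(\ep^{-d})$ in case (b), and in case (c) there are no such pairs. This explains the exponent $\nu$, and it is the only place where $\mc A_2$ is used.

Expansions for different functionals can be added. For example, under the assumptions of Theorem \ref{th:main}(iii) in case (c), the error of $\Qt^*_{2,0,n}-2\Qt^*_{1,1,n}+\Qt^*_{0,2,n}$ as an estimator of $D$ equals
$$
\frac2n\sum_{i=1}^n\big(f(X_i)-f(Y_i)-D\big),\qquad f:=p_X-p_Y,
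$$
up to a term of norm $\oor(n^{-1/2})$.

We have not studied limit distributions when $n\ep^d$ stays bounded. The remainder need not be negligible there, and a bound for its second moment is no longer enough. An extension to mixing sequences would require an approximate form of Lemma \ref{lem:orth}.

\section{Proofs}
Throughout, $\mc A_1$ holds and $p_X,p_Y\in L_3(R^d)$. Being integrable, the densities also lie in $L_2(R^d)$. For $(k,l)=(2,0)$ we set $Y_i:=X_i$ and $p_Y:=p_X$. This preserves $\mc A_1$, and the generic vectors $X$ and $Y$ are still taken to be independent. Every estimator is now an average of terms $h(X_i,Y_j)$, so both functionals are treated at once and we drop the subscripts $k,l$.

\begin{lemma}\label{lem:orth}
Let $r$ be bounded and measurable, with $\Ex r(x,Y)=\Ex r(X,y)=0$ for all $x,y$. For every finite set $\mc I$ of pairs $(i,j)$ with $|i-j|>m$,
$$
\Big\|\sum_{(i,j)\in\mc I}r(X_i,Y_j)\Big\|^2\le2(2m+1)^2\,|\mc I|\,\|r(X,Y)\|^2.
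$$
\end{lemma}

\begin{proof}
Let $(i,j),(s,t)\in\mc I$. If $\max(i,j)$ and $\max(s,t)$ differ by more than $m$, then the largest of the four indices exceeds each of the other three by more than $m$. The observation with that index is independent of the triple formed by the others, and integrating it out gives $\Ex[r(X_i,Y_j)r(X_s,Y_t)]=0$. The same holds, using the smallest index, if $\min(i,j)$ and $\min(s,t)$ differ by more than $m$. For a given $(i,j)$, this leaves at most $2(2m+1)^2$ ordered pairs $(s,t)$. Each contributes at most $\|r(X,Y)\|^2$ by the Cauchy--Schwarz inequality, since $(X_i,Y_j)$ and $(X_s,Y_t)$ are both distributed as $(X,Y)$.
\end{proof}

For $p=p_X$ or $p_Y$, let $\pt(x):=\bep^{-1}\int_{|u|\le\ep}p(x+u)\,du$. Then
\begin{equation}\label{proj}
\Ex h(x,Y)=\pt_Y(x),\qquad \Ex h(X,y)=\pt_X(y),\qquad \Ex\pt_Y(X)=\Ex\pt_X(Y)=\qt_\ep.
\end{equation}

\begin{lemma}\label{lem:smooth}
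{\rm(i)} We have $\|\pt_Y(X)-p_Y(X)\|\to0$ and $\|\pt_X(Y)-p_X(Y)\|\to0$, and both limit variables are square integrable. In particular, $\qt_\ep\to q$.

\noindent{\rm(ii)} If $p_X,p_Y\in H_2^{(\alpha)}(K)$ and $\ep\le1$, then $|\qt_\ep-q|\le\frac12K^2\ep^{2\alpha}$.
\end{lemma}

\begin{proof}
(i) H\"older's inequality gives $\|f(X)\|^2\le\|f\|_3^2\|p_X\|_3$. Apply this to $f=p_Y$ and to $f=\pt_Y-p_Y$. By Minkowski's inequality and the continuity of translation in $L_3(R^d)$,
$$
\|\pt_Y-p_Y\|_3\le\sup_{|u|\le\ep}\|\Delta_up_Y\|_3\to0.
$$
The second statement is symmetric, and taking expectations gives $\qt_\ep\to q$.

\noindent(ii) We have
$$
\frac1{\bep}\int_{|u|\le\ep}\int_{R^d}\Delta_up_X(x)\,\Delta_up_Y(x)\,dx\,du=2q-2\qt_\ep.
$$
Indeed, when the product is expanded, the two terms with equal arguments each give $q$, and the two cross terms each give $-\qt_\ep$ by \eqref{proj}. By the Cauchy--Schwarz inequality, the inner integral is at most $K^2\ep^{2\alpha}$ in absolute value.
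\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lin}]
\emph{Case} (c). Take $n$ so large that $m_n\ge m$ and $\mc I_n$ is non-empty. Put
\begin{align*}
r(x,y)&:=h(x,y)-\pt_Y(x)-\pt_X(y)+\qt_\ep,\\
\tilde\xi_i&:=\pt_Y(X_i)+\pt_X(Y_i)-2\qt_\ep,\qquad \xi_i:=p_Y(X_i)+p_X(Y_i)-2q,
\end{align*}
so that $S_n=n^{-1}\sum_{i\le n}\xi_i$. Let $n_i$ be the number of $j$ with $(i,j)\in\mc I_n$, and let $w_i:=n\,n_i/|\mc I_n|$. Since $n-2m_n-1\le n_i\le n$, we have $|\mc I_n|\sim n^2$ and $\max_{i\le n}|w_i-1|\to0$. Averaging the definition of $r$ over the symmetric set $\mc I_n$ gives
\begin{equation}\label{dec}
T_n-\qt_\ep-S_n=\frac1{|\mc I_n|}\sum_{(i,j)\in\mc I_n}r(X_i,Y_j)+\frac1n\sum_{i=1}^n(w_i\tilde\xi_i-\xi_i).
\end{equation}

By \eqref{proj}, $r$ satisfies the assumptions of Lemma \ref{lem:orth}. In particular, $r(X,Y)$ is orthogonal to every bounded function of $X$ alone or of $Y$ alone, and hence to $(h-r)(X,Y)$. Thus $\|r(X,Y)\|^2\le\|h(X,Y)\|^2=\qt_\ep/\bep$, and the first term on the right of \eqref{dec} has second moment at most
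$$
\frac{2(2m+1)^2\,\qt_\ep}{|\mc I_n|\,\bep}=\Or(n^{-2}\ep^{-d}).
$$
The second term is a mean of centered $m$-dependent variables, so its second moment is at most
$$
\frac{2m+1}{n}\,\max_{i\le n}\|w_i\tilde\xi_1-\xi_1\|^2=\oor(n^{-1}),
$$
by stationarity and Lemma \ref{lem:smooth}(i). This proves case (c).

\smallskip\noindent\emph{Cases} (a) \emph{and} (b). Let $T_n'$ be the incomplete estimator with $m_n=m$. Then $T_n=(1-\lambda)T_n'+\lambda T_n''$, where $T_n''$ is the average of the terms of $T_n$ with $|i-j|\le m$, if there are any, and $\lambda=\Or(n^{-1})$ is their proportion. By the triangle inequality,
$$
\|T_n-T_n'\|\le2\lambda\max_{i,j}\|h(X_i,Y_j)\|=\frac{2\lambda}{\bep}\max_{i,j}P(|X_i-Y_j|\le\ep)^{1/2},
$$
where the maxima are over the pairs that occur in $T_n$. In case (b), bound the probabilities by $1$. In case (a), the differences $X_i-Y_j$ have only finitely many distinct laws by $\mc A_1$, and each law has a bounded density by $\mc A_2$ (only $i\ne j$ occurs in $\Qt_{2,0,n}$). The probabilities are then $\Or(\ep^d)$ uniformly. In both cases $\|T_n-T_n'\|=\Or(n^{-1}\ep^{-\nu/2})$. Since $\nu\ge d$, case (c) applied to $T_n'$ finishes the proof.
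\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By stationarity and $m$-dependence, for $n>m$,
\begin{equation}\label{Sn}
n\|S_n\|^2=4\Var(g_1)+8\sum_{s=1}^m\Big(1-\frac sn\Big)\Cov(g_1,g_{1+s})\to4\sigma^2.
\end{equation}
Theorem \ref{th:lin} gives
\begin{equation}\label{err}
\|T_n-q-S_n\|\le|\qt_\ep-q|+\Or(n^{-1}\ep^{-\nu/2})+\oor(n^{-1/2}).
\end{equation}
By Lemma \ref{lem:smooth}, the first term on the right tends to zero, and it is $\Or(\ep^{2\alpha})$ in (ii) and (iii).

\smallskip\noindent(i) Both $\|S_n\|$ and the right side of \eqref{err} tend to zero.

\smallskip\noindent(ii) Both $\ep^{2\alpha}$ and $n^{-1}\ep^{-\nu/2}$ are of order $n^{-4\alpha/(4\alpha+\nu)}$. Since $4\alpha/(4\alpha+\nu)\le1/2$, \eqref{Sn} and \eqref{err} give $\|T_n-q\|=\Or(n^{-4\alpha/(4\alpha+\nu)})$.

\smallskip\noindent(iii) Both $\ep^{2\alpha}\sim L(n)^{2\alpha}n^{-2\alpha/\nu}$ and $n^{-1}\ep^{-\nu/2}\sim L(n)^{-\nu/2}n^{-1/2}$ are $\oor(n^{-1/2})$. Hence
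\begin{equation}\label{al}
\sqrt n\,\|T_n-q-S_n\|\to0,
\end{equation}
and \eqref{Sn} yields $n\|T_n-q\|^2\to4\sigma^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We use the following central limit theorem (Diananda, 1955). If $\{\xi_i\}$ is strictly stationary, $m$-dependent, centered, and square integrable, and $n^{-1}\Var(\sum_{i\le n}\xi_i)\to v>0$, then $n^{-1/2}\sum_{i\le n}\xi_i\weak N(0,v)$. With \eqref{Sn}, it gives $\sqrt n\,S_n\weak N(0,4\sigma^2)$. By \eqref{al}, $\sqrt n\,(T_n-q)$ has the same limit.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Bickel, P.J., Ritov, Y.\ (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhy\=a A 50, 381--393.

\item Diananda, P.H.\ (1955). The central limit theorem for $m$-dependent variables. Proc.\ Cambridge Philos.\ Soc.\ 51, 92--95.

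\item Gin\'e, E., Nickl, R.\ (2008). A simple adaptive estimator of the integrated square of a density. Bernoulli 14, 47--61.

\item Hoeffding, W.\ (1948). A class of statistics with asymptotically normal distribution. Ann.\ Math.\ Statist.\ 19, 293--325.

\item Hsing, T., Wu, W.B.\ (2004). On weighted $U$-statistics for stationary processes. Ann.\ Probab.\ 32, 1600--1631.

\item Janson, S.\ (2023). Asymptotic normality for $m$-dependent and constrained $U$-statistics, with applications to pattern matching in random strings and permutations. Adv.\ Appl.\ Probab.\ 55, 841--894.

\item K\"allberg, D., Leonenko, N., Seleznjev, O.\ (2013). Statistical estimation of quadratic R\'enyi entropy for a stationary $m$-dependent sequence. arXiv:1303.1743.

\item K\"allberg, D., Seleznjev, O.\ (2012). Estimation of entropy-type integral functionals. arXiv:1209.2544.

\item K\"allberg, D., Seleznjev, O.\ (2013). Estimation of quadratic density functionals under $m$-dependence. arXiv:1309.5003.

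\item Lee, A.J.\ (1990). $U$-Statistics: Theory and Practice. Marcel Dekker, New York.

\item Sen, P.K.\ (1963). On the properties of $U$-statistics when the observations are not independent. Calcutta Statist.\ Assoc.\ Bull.\ 12, 69--92.

\item Theiler, J.\ (1986). Spurious dimension from correlation algorithms applied to limited time-series data. Phys.\ Rev.\ A 34, 2427--2432.

\item Tsyawo, E.S.\ (2026). Limit theory for $U$-statistics under clustered and weakly dependent data. arXiv:2608.18443.

\item Yoshihara, K.\ (1976). Limiting behavior of $U$-statistics for stationary, absolutely regular processes. Z.\ Wahrsch.\ Verw.\ Gebiete 35, 237--252.
\end{list}

\end{document}
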